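# Certifying and Computing Approximate B-Stationary Points of MPECs with Few Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a feasible point of an MPEC with $p$ degenerate complementarity pairs, B-stationarity is a condition on $2^p$ linear programs. We show that, under a piecewise Mangasarian–Fromovitz constraint qualification, few of them decide it up to a tolerance on the signs of the multipliers. For tolerance $600\varepsilon$ it suffices to solve $2^{O(r+1)}\log 2p$ linear programs, where $r$ is the dimension of the multiplier set at scale $\varepsilon$. The test runs in polynomial time whenever the tolerance is a fixed fraction of the multiplier bound times the largest Jacobian column norm. The exponents are optimal under the gap exponential time hypothesis. The proof rests on a new Carathéodory theorem for approximately dependent vectors.

We also show that the SLPEC-filter method of Leyffer and Munson can converge to a point that is not B-stationary, on a $C^\infty$ problem that satisfies all of their assumptions. We give a penalty method with convex subproblems. If its iterates are bounded and the constraint qualification holds, its feasible limit points are B-stationary to the above tolerance, provided that each step may switch $60(r+1)$ pairs.

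**Keywords:** Complementarity Constraints, B-Stationarity, Sequential Linear Programming, Approximate Carathéodory Theorem.

**AMS-MSC2020:** 90C33, 90C60, 52A35

## 1 Introduction

Leader-follower games, contact problems and hybrid control systems all lead to mathematical programs with equilibrium constraints (MPECs). We write these problems as

$$
\underset{z}{\text{minimize}}\ \ f(z)\quad\text{subject to}\quad c(z)\in\mathcal Q,\qquad 0\le y\perp s\ge 0, \tag{1.1}
$$

where $z=(x,y,s)\in\mathbb R^n$, $y,s\in\mathbb R^q$, the functions $f$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $\mathcal Q=\{0\}^{m_1}\times\mathbb R_+^{m-m_1}$. A constraint $0\le y\perp F(x,y)\ge0$ takes this form after we add the equation $s=F(x,y)$.

A *piece* $P$ selects one variable from each pair $(y_i,s_i)$. The set $C_P$ consists of all $z$ whose selected variables are nonnegative and whose other complementarity variables vanish. A pair is *degenerate* at $z$ if $y_i=s_i=0$. If there are $p$ such pairs, then $2^p$ pieces pass through $z$, and $\mathcal D$ denotes the set of the $2p$ variables involved. At a feasible point, $T_P$ is the cone obtained by linearizing the active constraints of $c(z)\in\mathcal Q$, $z\in C_P$.

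**Definition 1.1.** *A feasible point $z$ is $\varepsilon$-B-stationary if, for every piece $P$ through $z$,*
$$\nabla f(z)^Td\ \ge\ -\varepsilon\|d_{\mathcal D}\|_1\qquad\text{for all } d\in T_P .$$
*It is B-stationary if this holds with $\varepsilon=0$.*

Leyffer and Munson (2007) argue that B-stationarity is the right goal for an MPEC solver, because the weaker multiplier-based concepts admit descent directions. Their SLPEC method solves a linear program with equilibrium constraints (LPEC) at every iteration. They note that an LPEC may require $2^p$ linear programs (LPs), and they expect far fewer to be needed. Their justification for the final optimality check assumes the MPEC linear independence constraint qualification (MPEC-LICQ), which they consider unrealistic.

Later work either accepts this worst case or avoids it through special structure.

- Kirches et al. (2022) treat bound constraints, for which the LPEC separates.
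- Nurkanović and Leyffer (2025) solve the LPEC as a mixed-integer program and observe that it is usually easy.
- Wang and Biegler (2026) use multiplier signs to simplify it.
- Benko and Gfrerer (2018) examine few pieces and obtain a weaker stationarity concept.
- Hu et al. (2026) sample pieces at random, as Pang et al. (2017) do in difference-of-convex programming.

Exact stationarity tests for piecewise linear problems are coNP-hard (Tian and So, 2023).

Our main contribution is to determine how many pieces must be examined for a given tolerance. The answer is governed by the largest coordinate cube of a given size that the multipliers span. In particular, let $\kappa$ bound the Euclidean norms of the multipliers, and let $\alpha$ bound those of the Jacobian columns. If $z$ is not $\varepsilon$-B-stationary, then a fraction
$$2^{-O(1+\kappa^2\alpha^2/\varepsilon^2)}$$
of *all* pieces through $z$ contain a descent direction. This fraction is independent of $n$, $m$, $p$, and the extent to which MPEC-LICQ fails. We derive a deterministic test from this fact and prove matching conditional lower bounds.

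Section 2 recalls the multiplier form of B-stationarity and gives a counterexample to the convergence theorem for the SLPEC-filter method. Section 3 states the test and a new algorithm, and Section 4 analyzes both. Section 5 contains the lower bounds.

**Notation.** We write $g=\nabla f(z)$ and $A=\nabla c(z)$, and $b_j=\partial c/\partial z_j\in\mathbb R^m$ is the $j$th column of the Jacobian. On $\mathbb R^m$, the norm $\|\cdot\|$ is either the Euclidean or the maximum norm, and $\|\cdot\|_*$ is its dual. Iterates carry superscripts.

## 2 Motivation

### 2.1 The $2^p$ LP Pieces

Let $z$ be feasible with $p\ge1$. A *multiplier* is a pair $(\lambda,\xi)$ with $\xi=g-A\lambda$ such that

- $\lambda_i\ge0$ and $\lambda_ic_i(z)=0$ for every inequality constraint;
- $\xi_j=0$ for every $x$-variable and every positive complementarity variable.

The *margin* of a piece through $z$, and the margin of $z$, are
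$$
\tau_P=\sup_{(\lambda,\xi)}\ \min_{j\in P\cap\mathcal D}\xi_j,\qquad \tau=\min_P\tau_P ,
$$
with $\sup\emptyset=-\infty$. Computing $\tau_P$ takes one LP. By Farkas' lemma, $\tau_P\ge t$ if and only if $g^Td\ge t\|d_{\mathcal D}\|_1$ on $T_P$.

Thus $P$ contains a descent direction exactly when $\tau_P<0$. The point $z$ is $\varepsilon$-B-stationary exactly when $\tau\ge-\varepsilon$, that is, when every piece has a multiplier whose sign errors are at most $\varepsilon$.

We call a multiplier *valid* if $\xi\ge0$ on $P\cap\mathcal D$ for at least one piece $P$ through $z$. We set
$$
\Lambda(z)=\{\xi_{\mathcal D}:(\lambda,\xi)\text{ valid}\},\qquad \kappa=\sup_{\text{valid}}\|\lambda\|_*,\qquad \alpha=\max_{j\in\mathcal D}\|b_j\|,
$$
with $\kappa=0$ if there is no valid multiplier.

As in Leyffer and Munson (2007), *MPEC-MFCQ* means that the nonlinear program of every piece through $z$ satisfies the Mangasarian–Fromovitz condition. It implies $\kappa<\infty$ (Gauvin, 1977).

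Under MPEC-LICQ there is at most one multiplier, and it settles all pieces at once (Scheel and Scholtes, 2000). Under MPEC-MFCQ the set $\Lambda(z)$ can have full dimension. An example is the minimization of the maximum of $m$ linear functions of $(y,s)$ with coefficients in $[-1,1]$. In the maximum norm this problem has $\kappa,\alpha\le1$, so our test is polynomial on it for every fixed tolerance.

### 2.2 A Counterexample for SLPEC-Filter

Even solving every LPEC globally does not protect the SLPEC-filter method from spurious limits. We first recall the relevant rules.

Each iteration resets the radius $\rho$ of an $\ell_\infty$ trust region and halves it while the LPEC step is rejected. A point has objective value $f$, general constraint violation $h_c$, complementarity violation $h_F$, and $h=\max(h_c,h_F)$. A trial point is *acceptable* if, compared with the current iterate and with each filter entry, it lowers at least one of $f,h_c,h_F$ by $\gamma h$, where $h$ belongs to the point it is compared with. If an acceptable step has predicted reduction less than $\delta h^2$, then it is taken and the current iterate enters the filter.

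Theorem 4.1 of Leyffer and Munson (2007) asserts that an infinite run has a B-stationary accumulation point, given bounded iterates, $C^2$ data, MPEC-MFCQ and sufficiently accurate LPEC solves.

For $k\ge0$ define
$$
y_k=\tfrac43\,4^{-k},\qquad a_k=4^{-k^2},\qquad h_k=a_{k+1}^2,\qquad x_k=-\sum_{l\ge k}h_l .
$$
Let $\chi$ be a $C^\infty$ function supported in $(\frac12,2)$ that equals one near $1$, and put
$$
G(y)=\sum_{k\ge0}\big(h_k(y-y_k)-a_k\big)\chi(y/y_k),\qquad H(y)=\sum_{k\ge0}x_{k+1}\,\chi(y/y_k).
$$
The summands have disjoint supports, and their coefficients decay faster than every power of $y_k$. Hence $G$ and $H$ are $C^\infty$ and vanish at zero together with all their derivatives. Consider
$$
\text{minimize}\ \ x-s+G(y)\quad\text{subject to}\quad x-s^2-H(y)\ge0,\quad 0\le y\perp s\ge0. \tag{2.1}
$$
This problem satisfies MPEC-LICQ at every feasible point.

**Proposition 2.1.** *Apply the SLPEC-filter method to (2.1) from $(x_0,y_0,0)$, with an empty filter, reset radius $1$, $0<\gamma\le\frac12$, $\delta>0$, and global LPEC solves. Then restoration is never invoked, and $z^{(k)}=(x_k,y_k,0)$ for all $k$. The iterates converge to the origin, which is feasible and not B-stationary.*

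**Proof.** Suppose that $z^{(k)}$ is as stated and that the filter holds the iterates $l<k$. We have
$$f^{(l)}=x_l-a_l,\qquad h_c^{(l)}=h_l,\qquad h_F^{(l)}=0 .$$
No entry dominates another, because $f^{(l)}$ increases while $h_l$ decreases. The LPEC at $z^{(k)}$ is
$$
\min\ d_x+h_kd_y-d_s\quad\text{s.t.}\quad d_x\ge h_k,\quad 0\le y_k+d_y\perp d_s\ge0,\quad\|d\|_\infty\le\rho .
$$
It is consistent for all $\rho\ge4^{-k}$.

For $2\cdot4^{-k}\le\rho\le1$ its unique solution is $(h_k,-y_k,\rho)$. The trial point $(x_{k+1},0,\rho)$ has $f=x_{k+1}-\rho$ and $h_c\ge\rho^2$. Since $a_k<\rho\le a_0$, there is $l<k$ with $a_{l+1}<\rho\le a_l$. For this entry $f>f^{(l)}$ and $h_c>h_l$, and $h_F$ cannot fall below zero. The step is rejected.

The next radius is $\rho=4^{-k}<y_k$. Now the unique solution is $(h_k,-4^{-k},0)$, which leads to $(x_{k+1},y_{k+1},0)$. This point is acceptable because $h_{k+1}\le h_l/2$ for all $l\le k$. The predicted reduction is $h_k(4^{-k}-1)\le0$, so the step is taken and $z^{(k)}$ enters the filter. This completes the induction.

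At the origin, $d=(0,0,1)$ satisfies the linearized constraints and has $g^Td=-1$. □

The gap in the original proof is in its Lemma 4.2, which takes the distance from an iterate to the descent piece to be $O(h)$. Here that distance is $y_k$, which is much larger than $h_k$. Old filter entries block every step that is long enough to change the piece. We therefore use a penalty function below.

## 3 Algorithm Statement

### 3.1 Definitions and Notation

**Definition 3.1.** *Let $|\cdot|$ be a seminorm on $\mathbb R^N$ and let $\varepsilon\ge0$. A set $S$ of coordinates is $\varepsilon$-independent if $|a|>\varepsilon\|a\|_1$ for every nonzero $a$ supported on $S$. The $\varepsilon$-dimension of the seminorm is the largest size of such a set.*

We use two seminorms.

- For nonempty $\Lambda=\Lambda(z)$, the width $|a|=\sup_{\xi,\xi'\in\Lambda}a^T(\xi-\xi')$ on $\mathbb R^{\mathcal D}$ has $\varepsilon$-dimension $\dim_\varepsilon\Lambda$. We set $\dim_\varepsilon\emptyset=0$.
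- The seminorm $|a|=\|\sum_ja_jb_j\|$ on all $2q$ complementarity variables has $\varepsilon$-dimension $\operatorname{rank}_\varepsilon A$.

Geometrically, $\dim_\varepsilon\Lambda$ is the largest number of coordinates on which the projection of $\operatorname{conv}(\Lambda-\Lambda)$ contains a centered cube of half-width greater than $\varepsilon$. It is a form of the fat-shattering dimension of Kearns and Schapire (1994). For $\varepsilon=0$ it is the affine dimension, and for $\varepsilon>0$ it can be much smaller.

**Proposition 3.1.** *Suppose that $|a|\le\beta\|\sum_ja_jb_j\|$ and $\|b_j\|\le\alpha$ for all $j$, and let $\varepsilon>0$. Then the $\varepsilon$-dimension is at most $(\alpha\beta/\varepsilon)^2$ in the Euclidean norm, and at most $2(\alpha\beta/\varepsilon)^2\ln 2m$ in the maximum norm. For $\dim_\varepsilon\Lambda$ we may take $\beta=2\kappa$.*

**Proof.** Put independent random signs on an $\varepsilon$-independent set of size $r\ge1$. Then $\varepsilon r<\beta\,\mathbb E\|\sum\pm b_j\|$. The expectation is at most $\alpha\sqrt r$ in the Euclidean norm. In the maximum norm it is at most $\alpha\sqrt{2r\ln2m}$, by the standard bound for a maximum of subgaussian variables. The last claim follows from $\xi-\xi'=A(\lambda'-\lambda)$. □

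### 3.2 A Test for B-Stationarity

A family of pieces through $z$ is *$K$-universal* if every selection from at most $K$ degenerate pairs occurs in one of its members. Naor et al. (1995) construct such a family of size $2^KK^{O(\log K)}\log 2p$, in time polynomial in this size and in $p$. The construction does not depend on the problem data.

> **Stationarity Test**
>
> Given a feasible point $z$ and an integer $K$, construct a $K$-universal family.
>
> Compute $\tau_P$ for each member, and return the smallest value $\hat\tau$.

If $\hat\tau<0$, then the corresponding piece supplies a descent direction. Theorem 4.2 shows what can be concluded otherwise.

### 3.3 A Sequential LP Algorithm for MPECs

Let $v(c)=\operatorname{dist}(c,\mathcal Q)$, $h(z)=v(c(z))$, and $\phi=f+\pi h$. The predicted reduction of $\phi$ over a step $d$ is the concave function
$$\Delta l(d)=\pi h(z)-\pi v\big(c(z)+A^Td\big)-g^Td .$$
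The subproblem on a piece is
$$
\mathrm{LP}(z,\rho,P):\qquad\text{maximize }\Delta l(d)\quad\text{subject to}\quad z+d\in C_P,\quad\|d\|_1\le\rho .
$$
This is an LP in the maximum norm and a second-order cone program in the Euclidean norm. Maximizing over all $2^q$ pieces gives the *full LPEC*. Our method visits only the pieces *within $K$ switches* of the current one, meaning those that differ from it in at most $K$ pairs. Inconsistent subproblems are skipped.

```
SLP(K) Algorithm
Given z⁽⁰⁾ with 0 ≤ y ⊥ s ≥ 0, π ≥ 1, and 0 < η ≤ 1
for k = 0, 1, 2, ...
    choose a piece P_k through z⁽ᵏ⁾ and reset ρ = 1
    repeat
        solve LP(z⁽ᵏ⁾, ρ, P) for all P within K switches of P_k
        let d be the best step and Δl its predicted reduction
        if Δl ≤ ηρ then
            set z⁽ᵏ⁺¹⁾ = z⁽ᵏ⁾
            if π h(z⁽ᵏ⁾) > 2η then double π       (penalty iteration)
            else halve η                          (certified iteration)
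        else if φ(z⁽ᵏ⁾) − φ(z⁽ᵏ⁾ + d) ≥ Δl/2 then
            set z⁽ᵏ⁺¹⁾ = z⁽ᵏ⁾ + d                 (step iteration)
        else halve ρ
    until z⁽ᵏ⁺¹⁾ is set
```

The radius reset is taken from Leyffer and Munson (2007). Exact penalty trust-region methods for MPECs go back to Scholtes and Stöhr (1999). Below, the values of $\pi$ and $\eta$ at an iteration are those before the update.

## 4 Convergence Proof

### 4.1 Preliminaries

Carathéodory's theorem reduces the support of a convex combination by using exact linear dependences. The next theorem shows that approximate dependences serve equally well, and that their errors do not accumulate.

**Theorem 4.1.** *Let $|\cdot|$ be a seminorm on $\mathbb R^N$ with $\varepsilon$-dimension less than the integer $r$, and let $\zeta\in\mathbb R^N$. For every $t\ge0$ there is $t'\ge0$ with at most $60r$ nonzero components, all in the support of $t$, such that*
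$$\|t'\|_1=\|t\|_1,\qquad \zeta^Tt'=\zeta^Tt,\qquad |t-t'|\le600\,\varepsilon\|t\|_1 .$$

The theorem is sharp up to the constants for every seminorm. Indeed, let $t$ be uniform with mass one on an $\varepsilon$-independent set. Any $t'\ge 0$ of mass one on at most half of that set has $\|t-t'\|_1\ge1$, and hence $|t-t'|>\varepsilon$.

Combined with Proposition 3.1, the theorem recovers Maurey's lemma (Pisier, 1981) up to constants. Barman (2015) used that lemma to approximate bilinear programs and Nash equilibria.

Our proof uses three known devices:

- partial colorings (Spencer, 1985), which Reis and Rothvoss (2022) applied to Carathéodory bounds;
- shattering arguments for $\ell_1$-subsystems (Elton, 1983; Mendelson and Vershynin, 2003);
- double sampling (Vapnik and Chervonenkis, 1971).

We need the Sauer–Shelah lemma (Sauer, 1972): a family of sign vectors of length at most $n$ that realizes all patterns on no set of $R$ positions has at most $\sum_{i<R}\binom ni$ members. We also use $\sum_{i\le\theta n}\binom ni\le2^{\mathrm H(\theta)n}$ for $\theta\le\frac12$, where $\mathrm H$ is the binary entropy.

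In this subsection, $j_1,\dots,j_n$ is a list of coordinates, possibly with repetitions, and $Ja=\sum_ia_ie_{j_i}$ for $a\in\mathbb R^n$. We call $a$ *null* if
$$\sum_ia_i=0,\qquad\zeta^TJa=0,\qquad|Ja|\le\varepsilon\|a\|_1 .$$

**Lemma 4.1.** *Let $n\ge60r$ and $\beta_1,\dots,\beta_n>0$. For at least half of all $\sigma\in\{\pm1\}^n$ there is a null vector $a$ with $0\le\sigma_ia_i\le\beta_i$ for all $i$, and $\sigma_ia_i=\beta_i$ for at least $n/10$ positions.*

**Proof.** Any $r$ positions support a nonzero $a$ with $|Ja|\le\varepsilon\|a\|_1$. This is Definition 3.1 if their coordinates are distinct, and otherwise we can make $Ja=0$.

Given $3r$ positions, take three such vectors with disjoint supports. Every linear combination of them satisfies the same inequality, and some nontrivial combination satisfies the two equations. Hence any $3r$ positions support a nonzero null vector.

Fix $\sigma$. The null vectors with $\sigma_ia_i\ge0$ for all $i$ form a closed convex cone, because $\|a\|_1=\sigma^Ta$ is linear on this orthant. Choose $a$ in this cone that maximizes $\|a\|_1$ subject to $|a_i|\le\beta_i$, and let $T(\sigma)=\{i:|a_i|=\beta_i\}$. The cone contains no nonzero vector supported outside $T(\sigma)$, since a small multiple of it could be added to $a$.

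Now fix $T$ and consider the sign vectors with $T(\sigma)=T$. They cannot realize all patterns on $3r$ positions outside $T$, because one of them would then agree in sign with a nonzero null vector on those positions. Since $3r\le n/20$, there are at most $2^{|T|}2^{\mathrm H(1/20)n}$ such sign vectors. Therefore the number of $\sigma$ with $|T(\sigma)|<n/10$ is at most
$$2^{(\mathrm H(1/10)+1/10+\mathrm H(1/20))n}<2^{0.86n}<2^{n-1}. \qquad\square$$

**Proof of Theorem 4.1.** Put $K=60r$. A *replacement* of $t\ge0$ is a vector $t'\ge0$ supported in the support of $t$, with the same mass $\|\cdot\|_1$ and the same value of $\zeta^T(\cdot)$. Its *cost* is $|t-t'|$.

Let $E$ be the supremum, over all $t$ of mass one, of the least cost of a replacement with at most $K$ nonzeros. A replacement with at most two nonzeros always exists, so the least cost is attained and $E$ is finite. We show that $E\le600\varepsilon$.

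*Step 1: A vector $t$ of mass one with at most $2K$ nonzeros has a replacement with at most $K$ nonzeros and cost at most $14\varepsilon$.*

Suppose that $t$ has $n>K$ nonzeros. Apply Lemma 4.1 to its support, with its components as bounds. Both $t+Ja$ and $t-Ja$ are replacements of cost at most $\varepsilon$, and one of them has at most $19n/20$ nonzeros. At most $14$ such steps are needed, because $(19/20)^{14}<\frac12$.

*Step 2: For every $t$ of mass one there are $u,w\ge0$, supported in the support of $t$, such that $u$ has at most $K$ nonzeros, $w\le t$, and*
$$\|u\|_1=\|w\|_1\ge\tfrac1{40},\qquad\zeta^Tu=\zeta^Tw,\qquad|u-w|\le\varepsilon .$$

Draw $j_1,\dots,j_K$ independently from the distribution $t$, and draw independent uniform signs $\sigma$. Set $\beta_i=1/K$. For each outcome, let $a$ be a vector as in Lemma 4.1 if one exists, and let $a=0$ otherwise. Then $\|a\|_1\le1$ always, and $\|a\|_1\ge\frac1{10}$ with probability at least $\frac12$. The positive and negative parts $a^+,a^-$ have equal mass, so $\mathbb E\|a^+\|_1\ge\frac1{40}$.

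Condition on $\sigma$ and on the coordinates $j_i$ with $\sigma_i=+1$, choosing values for which the conditional expectation of $\|a^+\|_1$ is at least $\frac1{40}$. Let $u$ and $w$ be the conditional expectations of $Ja^+$ and $Ja^-$.

The vector $u$ is supported on the coordinates that we fixed. The remaining coordinates still have distribution $t$, and $a_i^-\le1/K$, so $w\le t$. The other properties follow from the definition of a null vector and the convexity of $|\cdot|$.

*Step 3: Conclusion.* The vector $u+(t-w)$ is a replacement of $t$ with cost at most $\varepsilon$. Its part $t-w$ has mass at most $\frac{39}{40}$, so this part has a replacement $w'$ with at most $K$ nonzeros and cost at most $\frac{39}{40}E$. Applying Step 1 to $u+w'$ and taking the supremum over $t$, we obtain
$$E\le\varepsilon+\tfrac{39}{40}E+14\varepsilon .$$
Hence $E\le600\varepsilon$. □

### 4.2 Assumptions

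The test requires only MPEC-MFCQ at the given point. For the algorithm we make the following assumptions.

**Assumption 4.1.** *The iterates lie in a compact set $Z$.*

**Assumption 4.2.** *There is $L\ge1$ such that, for $z\in Z$ and $\|d\|_1\le1$,*
$$|f(z+d)-f(z)-g^Td|+\|c(z+d)-c(z)-A^Td\|\le L\|d\|_1^2 .$$

**Assumption 4.3.** *MPEC-MFCQ holds at every feasible accumulation point.*

Assumption 4.2 holds whenever $f$ and $c$ are twice continuously differentiable on $\mathbb R^n$.

### 4.3 Main Results

**Theorem 4.2.** *Let $z$ be a feasible point with $p\ge1$ that satisfies MPEC-MFCQ. Let $\varepsilon\ge0$ and $K\ge60(\dim_\varepsilon\Lambda(z)+1)$. Then there is a set $S$ of at most $K$ variables from distinct degenerate pairs such that every piece $P\supseteq S$ through $z$ satisfies*
$$\tau_P<0\qquad\text{or}\qquad\tau_P\le\tau+600\varepsilon . \tag{4.1}$$
*Consequently:*

1. *If $z$ is not $600\varepsilon$-B-stationary, then at least a fraction $2^{-K}$ of the pieces through $z$ contain a descent direction.*
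2. *The Stationarity Test either finds a descent direction or returns $\hat\tau\ge0$ with $\hat\tau-600\varepsilon\le\tau\le\hat\tau$. In the second case $z$ is $600\varepsilon$-B-stationary.*
3. *If $|\tau|>600\varepsilon$, then the test decides exact B-stationarity.*

For $\varepsilon=0$, a statement of this kind follows from Helly's theorem with a better constant. The content of Theorem 4.2 is the case $\varepsilon>0$, which places no restriction on the affine dimension of $\Lambda(z)$. Rescaling $\varepsilon$ and applying Proposition 3.1 gives the following result.

**Corollary 4.1.** *Let MPEC-MFCQ hold at a feasible point $z$ with $p\ge1$, let $\varepsilon>0$, and let $R\ge\max(1,\kappa\alpha/\varepsilon)$ be given. The test finds a descent direction or proves that $z$ is $\varepsilon$-B-stationary after solving*
$$2^{O(R^2)}\log2p\ \text{ LPs (Euclidean norm)},\qquad(2m)^{O(R^2)}\log2p\ \text{ LPs (maximum norm)}.$$
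*For fixed $R$ and rational derivatives it runs in polynomial time.*

**Theorem 4.3.** *Under Assumptions 4.1–4.3, Algorithm SLP($K$) has exactly one of the following outcomes.*

**O1** *The penalty parameter is eventually constant. There are infinitely many certified iterates, and their accumulation points are feasible. Every feasible accumulation point $z^*$ of the whole sequence is $600\varepsilon$-B-stationary for each $\varepsilon\ge0$ with $60(\dim_\varepsilon\Lambda(z^*)+1)\le K$. It is B-stationary if it has at most $K$ degenerate pairs.*

**O2** *The penalty parameter diverges. Every accumulation point $z^*$ is infeasible. There is a piece $P^*$ through $z^*$ such that $z^*$ is stationary for $h$ on all pieces through $z^*$ within $K$ switches of $P^*$.*

With $K=q$, outcome O1 gives the B-stationarity that the filter method fails to give in Proposition 2.1. For smaller $K$ we have a bound on the total work. Define
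$$\psi_k=h(z^{(k)})+\big(f(z^{(k)})-\min_Zf\big)/\pi_k\ \ge0 .$$

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, suppose that $\pi_k\le\bar\pi$ for all $k$, and let $0<\bar\eta\le\eta_0$. A certified iterate with $\eta\le\bar\eta$ is reached within*
$$O\big(1+L\psi_0\bar\pi^2/\bar\eta^2+\log(\bar\pi/\bar\eta)\big)$$
*iterations, each of which solves at most $(q+1)^K\log_2(16L\bar\pi/\bar\eta)$ convex subproblems.*

*At this iterate $h\le2\eta/\pi$ and $\rho\ge\eta/(4\pi L)$. Moreover, the full LPEC predicts a reduction of at most $(\eta+600\pi\varepsilon)\rho$, for each $\varepsilon\ge0$ with $60(\operatorname{rank}_\varepsilon A+1)\le K$.*

Suppose that $\alpha$ bounds the Euclidean norms of the complementarity columns on $Z$. By Proposition 3.1, the choice $K=O(1+\bar\pi^2\alpha^2/\bar\eta^2)$ then bounds the reduction of the full LPEC by $2\bar\eta\rho$. For fixed $\bar\pi\alpha/\bar\eta$, the number of subproblems is polynomial in $q$, $L$, $\psi_0$ and $\bar\pi/\bar\eta$.

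**Outline of the Proofs.** Theorem 4.2 follows by applying Theorem 4.1 to the dual certificate of the worst piece. Lemma 4.2 bounds the progress of one iteration, and Lemma 4.3 shows that limit points are stationary on all nearby pieces. Theorem 4.2 then extends this stationarity, up to the tolerance, to all pieces.

### 4.4 Proofs

**Proof of Theorem 4.2.** If $\Lambda$ is empty, then every $\tau_P$ is negative and $S=\emptyset$ will do. Otherwise multipliers exist and the valid ones are bounded, so $\tau$ is finite. Let the piece $\bar P$ attain it.

The multipliers form a convex set, and none of them has $\xi_j>\tau$ for all $j\in\bar P\cap\mathcal D$. By separation there is $t\ge0$ of mass one, supported on $\bar P\cap\mathcal D$, such that
$$t^T\xi_{\mathcal D}\le\tau\qquad\text{for every multiplier.}$$

Apply Theorem 4.1 to $t$, the width seminorm, and any $\zeta\in\Lambda$. Let $S$ be the support of $t'$. If $P\supseteq S$ and $\tau_P\ge0$, then a multiplier attaining $\tau_P$ is valid. Hence
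$$\tau_P\le t'^T\xi_{\mathcal D}=t^T\xi_{\mathcal D}+(t'-t)^T(\xi_{\mathcal D}-\zeta)\le\tau+600\varepsilon ,$$
which proves (4.1).

At least a fraction $2^{-K}$ of the pieces contain $S$, and so does some member of every $K$-universal family. This gives parts 1 and 2. For part 3, $\tau<-600\varepsilon$ forces $\hat\tau<0$. If instead $\tau>600\varepsilon$, then $\hat\tau>600\varepsilon$, and part 2 certifies that $\tau>0$. □

Let $\Delta_k(\rho)$ be the best predicted reduction found in iteration $k$ at radius $\rho$. It is nondecreasing in $\rho$.

**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold.*

1. *The inner loop ends with $\rho\ge\eta/(4\pi L)$, and a step iteration lowers $\psi_k$ by at least $(\eta/\pi)^2/(8L)$.*
2. *If $\bar\rho\le1$ is a power of two and $\Delta_k(\bar\rho)>\max(\eta,2\pi L\bar\rho^2)$, then $\psi_k-\psi_{k+1}\ge\Delta_k(\bar\rho)/(2\pi)$.*
3. *The sequence $\psi_k$ is nonincreasing, and $\eta_k/\pi_k\to0$.*

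**Proof.** The actual and predicted reductions differ by at most $\pi L\rho^2$. A radius is therefore halved only if $\pi L\rho^2>\Delta l/2>\eta\rho/2$. This gives the bound on $\rho$. An accepted step lowers $\phi$ by at least $\eta\rho/2$, and part 1 follows.

In part 2, the test $\Delta l\le\eta\rho$ fails for all $\rho\in[\bar\rho,1]$. A step is accepted at $\bar\rho$ at the latest, and its predicted reduction is at least $\Delta_k(\bar\rho)$.

Neither a step nor an increase of $\pi$ raises $\psi_k$. By part 1, only finitely many steps occur for each value of $\eta/\pi$. Every other iteration halves this ratio. □

Let $\mu=\lim1/\pi_k\ge0$.

**Lemma 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $z^{(k)}\to z^*$ along a subsequence on which $P_k=P^*$. If $P$ passes through $z^*$ and is within $K$ switches of $P^*$, then*
$$\mu\,g^{*T}d+v(c^*+A^{*T}d)-v(c^*)\ge0\qquad\text{whenever }z^*+d\in C_P. \tag{4.2}$$

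**Proof.** Suppose not. By convexity there are $\delta>0$ and $d$ with $\|d\|_1=1$ such that, for all small $\theta>0$, we have $z^*+\theta d\in C_P$ and the left side of (4.2) at $\theta d$ is at most $-2\delta\theta$. Fix such a $\theta$ for which $\bar\rho=2\theta\le1$ is a power of two and $\delta\theta>2L\bar\rho^2$.

For large $k$ in the subsequence, the step $z^*+\theta d-z^{(k)}$ is feasible for $\mathrm{LP}(z^{(k)},\bar\rho,P)$. By continuity $\Delta_k(\bar\rho)/\pi_k\ge\delta\theta$. Since $\eta_k/\pi_k\to0$, Lemma 4.2 shows that $\psi_k$ falls by $\delta\theta/2$ infinitely often. This contradicts $\psi_k\ge0$. □

**Proof of Theorem 4.3.** There are finitely many pieces, so Lemma 4.3 applies to every accumulation point. We distinguish two cases.

*Case 1: $\mu>0$.* Then $\pi$ is eventually constant, so $\eta$ is halved infinitely often. The certified iterates satisfy $h\le2\eta/\pi\to0$.

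Let $z^*$ be a feasible accumulation point, and let $P$ be as in Lemma 4.3. Applying (4.2) to short vectors of $T_P$ shows that $P$ contains no descent direction. If $z^*$ has at most $K$ degenerate pairs, this covers every piece through $z^*$.

Otherwise take $S$ from Theorem 4.2, and change $P^*$ in at most $K$ degenerate pairs to obtain $P\supseteq S$. Then $\tau_P\ge0$, and (4.1) gives $\tau\ge-600\varepsilon$.

*Case 2: $\mu=0$.* Now (4.2) is the stationarity claimed in O2, and $h(z^{(k)})$ converges to $\lim\psi_k$. It remains to show that this limit is positive.

Suppose that it is zero. Then a subsequence of penalty iterations with a common piece $P^*$ converges to a feasible point, at which MFCQ holds on $P^*$. By the stability theorem of Robinson (1975), there is a constant $\Gamma$ with the following property. For large $k$ in the subsequence, some $d$ satisfies
$$z^{(k)}+d\in C_{P^*},\qquad c^{(k)}+A^{(k)T}d\in\mathcal Q,\qquad\|d\|_1\le\Gamma h ,$$
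where $h=h(z^{(k)})>0$.

Let $\theta=\min(1,\rho/\|d\|_1)$, with $\rho$ the final radius of the iteration. Once $\pi$ is large, concavity gives
$$\eta\rho\ \ge\ \Delta l(\theta d)\ \ge\ \theta(\pi h-g^Td)\ \ge\ \theta\pi h/2 .$$
If $\theta=1$, then $\pi h\le2\eta$, which is impossible in a penalty iteration. If $\theta<1$, then $\theta h\ge\rho/\Gamma$, so $\pi\le2\Gamma$. This is impossible for large $k$. □

**Proof of Theorem 4.4.** Up to the first certified iterate with $\eta\le\bar\eta$, we have $\eta/\pi\ge\bar\eta/(2\bar\pi)$. Lemma 4.2 then bounds the number of steps and the number of radii per iteration. Every other iteration halves $\eta/\pi$. At most $(q+1)^K$ pieces lie within $K$ switches of $P_k$. This proves the counts, and the bounds on $h$ and $\rho$ follow from the algorithm and Lemma 4.2.

At the certified iterate $z$, let $d$ solve the full LPEC. Let $t$ be the part of $d$ on the complementarity variables outside $P_k$. These variables vanish at $z$, so $t\ge0$.

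Apply Theorem 4.1 with the Jacobian seminorm and with $\zeta$ the corresponding part of $g$. The step $d'=d-t+t'$ has the same $\ell_1$-norm as $d$. The support of $t'$ lies in that of $t$, so $z+d'$ is complementary and lies on a piece within $K$ switches of $P_k$. Since $v$ is 1-Lipschitz,
$$\Delta l(d)\le\Delta l(d')+\pi|t-t'|\le\eta\rho+600\pi\varepsilon\rho. \qquad\square$$

## 5 Lower Bounds and Computational Considerations

### 5.1 Optimality of the Exponents

We use the gap exponential time hypothesis (Gap-ETH) of Dinur (2016) and Manurangsi and Raghavendra (2017), in its standard bounded-occurrence form. It concerns 3-CNF formulas with $N$ variables, each occurring at most $\Delta$ times. It states that, for some constants $\Delta$ and $\delta,c_0>0$, no algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\delta$ of the clauses.

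**Theorem 5.1.** *Assume Gap-ETH. Consider the task of distinguishing $\tau\ge0$ from $\tau<-\varepsilon$ at a feasible point of an LPEC of input size $I$ that satisfies MPEC-MFCQ, given $R\ge\max(1,\kappa\alpha/\varepsilon)$. No algorithm solves it in time*

1. *$2^{o(r)}\operatorname{poly}(I)$, where $r=\dim_{\varepsilon/600}\Lambda$;*
2. *$2^{o(R^2)}\operatorname{poly}(I)$ in the Euclidean norm; or*
3. *$I^{o(R^2)}$ in the maximum norm.*

**Proof.** Let the formula have $M$ clauses. We may assume that $N/3\le M\le\Delta N$ and that $\delta$ is rational. Associate $y_i$ and $s_i$ with the two literals of variable $i$, and let $t(C)$ be the sum of the variables of the literals in clause $C$.

Every complementary $(y,s)$ defines an assignment in which the literals with positive variables are true. Every clause that this assignment violates has $t(C)=0$.

For parts 1 and 2, consider the origin in
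$$
\min\ \sum_Cw_C-\delta M\theta\quad\text{s.t.}\quad w_C\ge0,\quad w_C\ge\theta-t(C),\quad0\le y\perp s\ge0 .
$$
MPEC-MFCQ holds, because increasing all $w_C$ makes the general constraints strict.

If every assignment violates $\delta M$ clauses, then the objective is nonnegative on the feasible cone, so $\tau\ge0$. If the formula is satisfiable, take the 0–1 vector of a satisfying assignment with $\theta=1$ and $w=0$. Its objective value is $-\delta M$, so $\tau\le-\delta/3$.

Set $\varepsilon=\delta/4$. The two multipliers of each clause are nonnegative and sum to one, so $\kappa\le\sqrt M$. Also $\alpha\le\Delta$. Thus $r\le2N$, and we may take $R^2=O(N)$. Either running time would contradict Gap-ETH.

For part 3, fix a large integer $B$ such that $2B$ is a square. For each clause add a complementarity pair with one member $u_C$, whose partner appears nowhere else, and put $e_C=\theta-t(C)+u_C$. Split $e$ into $\lceil M/B\rceil$ blocks $e^l\in\mathbb R^B$, padding with zeros. Minimize $w-\delta M\theta/\sqrt{2B}$ subject to complementarity and
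$$w\ \ge\ \sum_l\sigma_l\,\omega^Te^l\qquad\text{for all }\sigma\in\{\pm1\}^{\lceil M/B\rceil},\ \omega\in\{\pm1\}^B .$$
Again MPEC-MFCQ holds at the origin. The multipliers sum to one, so $\kappa\le1$, and $\alpha\le\Delta$.

Maximize over $\sigma$ and average over $\omega$. Khintchine's inequality $\mathbb E|\omega^Te^l|\ge\|e^l\|_2/\sqrt2$ (Szarek, 1976) gives $w\ge\|e\|_1/\sqrt{2B}$.

If every assignment violates $\delta M$ clauses, then $\|e\|_1\ge\delta M\theta$, so $\tau\ge0$. A satisfying assignment allows $\theta=1$, $e=0$ and $w=0$ with $\|d_{\mathcal D}\|_1\le N+2M\le5M$. In that case $\tau\le-\delta/(5\sqrt{2B})$.

With $\varepsilon=\delta/(6\sqrt{2B})$ we may take $R^2=\Theta(B)$, while $I=2^{M/B}\operatorname{poly}(N)$. For $B$ large enough, running time $I^{o(R^2)}$ is $O(2^{c_0N})$, which contradicts Gap-ETH. □

### 5.2 Computational Considerations

The LPs in the test are independent of each other and can be solved in parallel.

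We have not optimized the constants $60$ and $600$. In the Euclidean case, Maurey's argument gives much better ones: averaging $K$ independent samples from $t$ in the proof of Theorem 4.2 yields (4.1) with $2\kappa\alpha/\sqrt K$ in place of $600\varepsilon$. Theorem 4.1 is needed to obtain a bound that adapts to the actual multiplier set.

The results have three limits.

- The tolerance applies to each multiplier separately. If $\kappa\alpha/\varepsilon$ grows with the problem size, then the test need not be polynomial, and Theorem 5.1 indicates that this cannot be avoided.
- The work bound in Theorem 4.4 depends on the largest penalty parameter used.
- Algorithm SLP($K$) examines up to $(q+1)^K$ pieces, while the test examines only $2^{O(K)}\log2p$. We have shown the exponent to be optimal only for the test.

## 6 Conclusions

Under MPEC-MFCQ, the number of LP pieces needed to decide B-stationarity to a given tolerance is exponential only in the dimension of the multiplier set at the corresponding scale. For a fixed relative tolerance this gives a polynomial-time test, however badly MPEC-LICQ fails. Under Gap-ETH the exponents cannot be improved by more than a constant factor.

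We have also shown that the SLPEC-filter method can converge to a spurious point under its stated assumptions. Our penalty method avoids this failure up to the stated tolerance, using only convex subproblems.

Two questions remain. The first is whether the base $q+1$ in Theorem 4.4 can be replaced by a constant. The second is whether the filter method is correct for analytic data, since our counterexample uses functions that are flat at the limit point.

## References

Barman, S. (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *Proc. STOC*.

Benko, M. and Gfrerer, H. (2018). New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints. *Optimization*, 67.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Elton, J. (1983). Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 279.

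Gauvin, J. (1977). A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Mathematical Programming*, 12.

Hu, Z., Liu, X., Zeng, S., and Zhang, J. (2026). Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.

Kearns, M. J. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.*, 48.

Kirches, C., Larson, J., Leyffer, S., and Manns, P. (2022). Sequential linearization method for bound-constrained mathematical programs with complementarity constraints. *SIAM J. Optimization*, 32.

Leyffer, S. and Munson, T. S. (2007). A globally convergent filter method for MPECs. Preprint, Argonne National Laboratory.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*.

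Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*, 152.

Naor, M., Schulman, L. J., and Srinivasan, A. (1995). Splitters and near-optimal derandomization. In *Proc. FOCS*.

Nurkanović, A. and Leyffer, S. (2025). A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.

Pang, J.-S., Razaviyayn, M., and Alvarado, A. (2017). Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research*, 42.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Reis, V. and Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. Preprint.

Robinson, S. M. (1975). Stability theory for systems of inequalities, Part I: Linear systems. *SIAM J. Numer. Anal.*, 12.

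Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A*, 13.

Scheel, H. and Scholtes, S. (2000). Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25.

Scholtes, S. and Stöhr, M. (1999). Exact penalization of mathematical programs with equilibrium constraints. *SIAM J. Control Optim.*, 37.

Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.*, 58.

Tian, L. and So, A. M.-C. (2023). Testing stationarity concepts for ReLU networks: Hardness, regularity, and robust algorithms. arXiv:2302.12261.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

Wang, K. and Biegler, L. T. (2026). Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints. arXiv:2603.23389.
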